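# Optimally Solving MDPs with Adaptive Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a primal-dual stochastic mirror descent method whose sample complexity for mixing Markov decision processes (MDPs) is optimal up to an absolute constant. Given a generative model of an average-reward MDP with $N$ state-action pairs and mixing time bound $t_{\rm mix}$, it finds an expected $\epsilon$-optimal policy from $O(Nt_{\rm mix}\epsilon^{-2})$ samples, with no logarithmic factors. For a $\gamma$-discounted MDP with a given initial distribution it uses $O(N(1-\gamma)^{-3}\epsilon^{-2})$ samples. Failure probability $\delta$ costs a factor $\log(1/\delta)$, which is necessary. These bounds improve those of Jin and Sidford (2020) by factors of $t_{\rm mix}\log N$ and $(1-\gamma)^{-1}\log N$. They also remove the $\log N$ from the best previous bounds, due to Zurek and Chen (2026), which no method with a fixed sampling pattern can do. The framework further yields deterministic policies, and a bound for constrained MDPs that does not depend on the number of constraints.

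## 1 Introduction

How many simulated transitions are needed to find a good policy in a Markov decision process (MDP)? This is a basic question in reinforcement learning, for both average-reward MDPs (AMDPs) and discounted MDPs (DMDPs).

Jin and Sidford [JS20] approached it by running stochastic mirror descent (SMD) on the Lagrangian of the MDP's linear program. For an AMDP with $N$ state-action pairs and mixing time $t_{\rm mix}$, they found an expected $\epsilon$-optimal policy from $O(Nt_{\rm mix}^2\epsilon^{-2}\log N)$ samples. They asked whether primal-dual methods can reach the optimal rate for DMDPs, and whether their approach can give deterministic policies.

Later progress came from other methods. Most recently, Zurek and Chen [ZC26a] showed that $O(Nt_{\rm mix}\epsilon^{-2}\log(N/\delta))$ samples suffice for failure probability $\delta$. They also showed that the factor $\log(N/\delta)$ is necessary for *oblivious* algorithms, which fix in advance how often each pair is sampled. The corresponding lower bounds for adaptive algorithms contain only $\log(1/\delta)$ [FYY19, WWY22].

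In this paper we close this gap for both problems studied in [JS20]. The correct factor is $\log(1/\delta)$, and a single-loop primal-dual SMD method attains it.

### 1.1 Problem Setup

An MDP has the following components.

- A set $\mathcal S$ of $S$ states.
- A set $\mathcal A=\bigsqcup_{i\in\mathcal S}\mathcal A_i$ of $N\ge S$ state-action pairs. We write $i(a)$ for the state of $a\in\mathcal A$.
- Unknown transition distributions $P_a\in\Delta^{\mathcal S}$, where $\Delta$ denotes the probability simplex. A *generative model* returns an independent sample $j\sim P_a$ for any requested $a$.
- Known rewards $r\in[0,1]^{\mathcal A}$.

A policy $\pi$ gives a distribution $(\pi_a)_{a\in\mathcal A_i}$ for each state $i$. Its transition matrix is $P^\pi$. For $d\in\mathbb R^{\mathcal A}$ we set $d^\pi_i=\sum_{a\in\mathcal A_i}\pi_ad_a$.

In a DMDP with discount factor $\gamma$ and given initial distribution $q$, the value of $\pi$ is $\bar v^\pi=q^\top(I-\gamma P^\pi)^{-1}r^\pi$. For AMDPs we make the assumption of [JS20].

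**Assumption A (mixing).** For a known integer $t_{\rm mix}\ge1$, every policy $\pi$ has a stationary distribution $\nu^\pi$ such that $\|((P^\pi)^\top)^{t_{\rm mix}}q-\nu^\pi\|_1\le\frac12$ for all $q\in\Delta^{\mathcal S}$.

The value of $\pi$ in a mixing AMDP is $\bar v^\pi=\langle\nu^\pi,r^\pi\rangle$. In both settings $\bar v^*=\max_\pi\bar v^\pi$. A policy is *$\epsilon$-optimal* if $\bar v^\pi\ge\bar v^*-\epsilon$. A randomly chosen policy is *expected $\epsilon$-optimal* if $\mathbb E\bar v^\pi\ge\bar v^*-\epsilon$. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

### 1.2 Main Results

**Theorem 1.** Given a mixing AMDP, $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$, Algorithm 1 yields an $\epsilon$-optimal policy with probability at least $1-\delta$ from
$$O\big(Nt_{\rm mix}\epsilon^{-2}\log(1/\delta)\big)$$
samples. It yields an expected $\epsilon$-optimal policy from $O(Nt_{\rm mix}\epsilon^{-2})$ samples. If an upper bound $H\ge1$ on the span of the optimal bias vector is known, then $t_{\rm mix}\epsilon^{-2}$ can be replaced by $H\epsilon^{-2}+t_{\rm mix}\epsilon^{-1}$ in both bounds.

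**Theorem 2.** Given a DMDP, $\epsilon\in(0,(1-\gamma)^{-1})$ and $\delta\in(0,\frac12]$, Algorithm 1 yields an $\epsilon$-optimal policy with probability at least $1-\delta$ from
$$O\big(N(1-\gamma)^{-3}\epsilon^{-2}\log(1/\delta)\big)$$
samples. It yields an expected $\epsilon$-optimal policy from $O(N(1-\gamma)^{-3}\epsilon^{-2})$ samples.

Both displayed bounds are optimal up to constants, and neither is attainable obliviously (Appendix B). The expected $\epsilon$-optimal policies can be made deterministic at the same expected sample cost (Section 4.3).

For AMDPs with $K$ constraints whose entries are at most $D$, we obtain sample complexity $O(Nt_{\rm mix}D\epsilon^{-2})$ (Section 5). The bound in [JS20] is $O((Nt_{\rm mix}^2+K)D^2\epsilon^{-2}\log(KN))$.

| Type | Method | Sample complexity |
|---|---|---|
| Mixing AMDP | SMD [JS20] | $\widetilde O(Nt_{\rm mix}^2\epsilon^{-2})$ |
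| | Discounted reduction [JS21] | $\widetilde O(Nt_{\rm mix}\epsilon^{-3})$ |
| | Discounted reduction [WBG24] | $\widetilde O(Nt_{\rm mix}\epsilon^{-2})$ |
| | Empirical MDP [ZC26a] | $O(Nt_{\rm mix}\epsilon^{-2}\log(N/\delta))$ |
| | **Theorem 1 (optimal)** | $O(Nt_{\rm mix}\epsilon^{-2}\log(1/\delta))$ |
| DMDP | SMD [JS20] | $\widetilde O(N(1-\gamma)^{-4}\epsilon^{-2})$ |
| | Variance reduction [SWWYY18], $\epsilon\le1$ | $\widetilde O(N(1-\gamma)^{-3}\epsilon^{-2})$ |
| | Empirical MDP [ZC26a] | $O(N(1-\gamma)^{-3}\epsilon^{-2}\log(N/\delta))$ |
| | **Theorem 2 (optimal)** | $O(N(1-\gamma)^{-3}\epsilon^{-2}\log(1/\delta))$ |

*Table 1: Samples sufficient for an $\epsilon$-optimal policy. Here $\widetilde O$ hides logarithmic factors.*

The improvement is in samples, not running time. Algorithm 1 stores $O(N+S^2)$ numbers. Each iteration solves two explicit convex programs, which we treat as exact, so it is more expensive than an iteration of [JS20].

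### 1.3 Technique Overview

As in [JS20], one player chooses a distribution $\mu$ over state-action pairs and the other chooses a value vector $u$ in a box. Three changes give the optimal rate.

*Charging variance to the value player.* The noise seen by the $\mu$-player is governed by the Dirichlet form $\mathbb E(u_j-u_i)^2$, where the transition $i\to j$ is drawn according to $\mu$. Bounding this form by the squared width of the box costs $t_{\rm mix}^2$. We instead add it to the value player's loss. Then only the Dirichlet form of the *comparator* matters. For a bias vector and a nearly stationary $\mu$, that form is $O(t_{\rm mix})$.

*Removing $\log N$.* The $\mu$-player uses the square-root regularizer and samples from the average of $\mu$ and the uniform distribution. This average dominates $\sqrt{\mu/N}$ entrywise, which keeps the local-norm variance proportional to the same Dirichlet form.

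*Removing the log-determinant.* The value player's loss is now curved, so it takes online Newton steps. Their regret contains a log-determinant, which would introduce a new logarithm. To avoid it, we give iteration $t$ weight $t$ and pay the $\mu$-player a leverage-score bonus. In the analysis we compare the $\mu$-player with a mixture of the optimum and *the algorithm's own expected output*. The bonus earned by this comparator cancels the log-determinant. The comparator's suboptimality is a small multiple of the expected error of the algorithm, so it can be absorbed.

### 1.4 Related Work

#### 1.4.1 On Solving MDPs

Primal-dual methods for AMDPs were developed in [W17, JS20, NO24]. Neu and Okolo [NO24] use a regularizer on one player to cancel the gradient noise of the other. Our first change applies this principle to the Dirichlet form.

Rates that are optimal up to logarithms were obtained for mixing AMDPs in [WBG24] and for weakly communicating AMDPs in [ZC24]. Model-free counterparts appear in [ZC26b, CLZ26].

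The closest result is [ZC26a]. It covers all weakly communicating AMDPs, with the optimal bias span in place of $t_{\rm mix}$, and its DMDP policy is good from every initial state simultaneously. We improve on it for the problems of Section 1.1 and make no claim for those two stronger formulations.

Bounds that are tight up to logarithms for a different formulation of constrained MDPs appear in [VYS22, WLY25].

#### 1.4.2 On Online Learning and Saddle-Point Problems

For bandits, adaptivity is known to remove $\log N$ [EMM06]. The square-root regularizer is due to Audibert and Bubeck [AB09]; see [ZS21] for its time-varying form. We also use the online Newton step [HAK07], ghost iterates [NJLS09], and quadratic offsets that absorb noise [LRS15].

Leverage-score bonuses are familiar from linear bandits [APS11]. Comparing with the expected output is inspired by Catoni's localized priors [C07]. Our penalty on $\mu$ is a quadratic analogue of the Donsker–Varadhan rate function, and Lemma 7 is a version of the total-variance argument [AMK13] for approximately stationary distributions.

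## 2 Preliminaries

### 2.1 Bellman Equation

Let ${\rm sp}(v)=\max_iv_i-\min_iv_i$. Under Assumption A, any two rows of $(P^\pi)^{t_{\rm mix}}$ are within $\ell_1$ distance $1$. Hence
$${\rm sp}((P^\pi)^kv)\le2^{-\lfloor k/t_{\rm mix}\rfloor}\,{\rm sp}(v).\tag{1}$$

Let $\mu^\pi_a=\nu^\pi_{i(a)}\pi_a$. A *bias* of $d\in\mathbb R^{\mathcal A}$ under $\pi$ is a solution $h$ of
$$h-P^\pi h=d^\pi-\langle d,\mu^\pi\rangle\mathbf 1.\tag{2}$$
The terms of the series $\sum_{k\ge0}(P^\pi)^k(d^\pi-\langle d,\mu^\pi\rangle\mathbf 1)$ have $\nu^\pi$-mean zero. By (1), the series converges to a solution, solutions differ by constants, and ${\rm sp}(h)\le2t_{\rm mix}\,{\rm sp}(d)$.

A mixing AMDP is unichain, so it has an *optimal bias* $v^*$ satisfying [P94, Chapter 8]
$$\bar v^*+v_i^*=\max_{a\in\mathcal A_i}\{r_a+\langle P_a,v^*\rangle\}\quad\text{for all } i\in\mathcal S.\tag{3}$$
This vector is a bias of $r$ under a maximizing policy. Therefore ${\rm sp}(v^*)\le2t_{\rm mix}$, and $H=2t_{\rm mix}$ is always a valid choice in Theorem 1.

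### 2.2 Linear Programming Formulation

A sample $j\sim P_a$ defines an *edge vector* $g=e_j-e_{i(a)}$. For $\mu\in\Delta^{\mathcal A}$, let $\mathbb E_\mu$ denote expectation over a fresh edge vector with $a\sim\mu$, all other quantities being held fixed. Set
$$b(\mu)=\mathbb E_\mu g,\qquad L(\mu)=\mathbb E_\mu gg^\top.$$
Both are linear in $\mu$, and $b(\mu^\pi)=0$ for every $\pi$. The linear program of the AMDP maximizes $\langle r,\mu\rangle$ subject to $b(\mu)=0$.

The *policy of $\mu$* is $\pi_a=\mu_a/\sum_{a'\in\mathcal A_{i(a)}}\mu_{a'}$, defined arbitrarily at states of mass zero.

### 2.3 Minimax Formulation

Let $\mathcal B=[0,\frac12]^{\mathcal S}$. We replace the constraint $b(\mu)=0$ by the penalty
$$J(\mu)=-\min_{u\in\mathcal B}\mathbb E_\mu\big[\langle g,u\rangle+64\langle g,u\rangle^2\big].$$
The function $J$ is convex, bounded and nonnegative. For a concave objective $F$, such as a small multiple of the reward, we study the saddle-point problem
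$$\max_{\mu\in\Delta^{\mathcal A}}\;F(\mu)-J(\mu).$$

## 3 Stochastic Mirror Descent Framework

This section does not use Assumption A. It applies to the following class of objectives.

**Definition 1.** Let $F$ be concave on $\Delta^{\mathcal A}$, with a known supergradient $c(\mu)$ at each $\mu$. Let $\mu^*\in\Delta^{\mathcal A}$ satisfy $b(\mu^*)=0$. We call $F$ *$\zeta$-bounded at $\mu^*$* if, for all $\mu\in\Delta^{\mathcal A}$,

1. $\|c(\mu)\|_\infty\le1$ and $\sum_a\mu_ac_a(\mu)^2\le\zeta$;
2. $F(\mu)\le F(\mu^*)+\frac12J(\mu)+\zeta$.

We then define ${\rm Gap}(\mu)=F(\mu^*)-F(\mu)+J(\mu)+\zeta$.

The function ${\rm Gap}$ is convex and bounded, and ${\rm Gap}\ge\frac12J\ge0$.

---

**Algorithm 1: Adaptive SMD**

**Input:** objective $F$ and iteration count $T$.

Set $X_0=0\in\mathbb R^{\mathcal A}$, $u_1=0\in\mathbb R^{\mathcal S}$ and $M_0=2I$. For $t=1,\dots,T$:

1. Set $\mu_t=\arg\max_{\mu\in\Delta^{\mathcal A}}\big\{\langle X_{t-1},\mu\rangle+200\,t\sqrt N\sum_a\sqrt{\mu_a}\big\}$.
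2. Define the following functions of $g\in\mathbb R^{\mathcal S}$:
$$y_t(g)=\langle g,u_t\rangle,\quad\beta_t(g)=t\,g^\top M_{t-1}^{-1}g,\quad\phi_t=y_t^2+\beta_t,\quad z_t=y_t+\tfrac12\phi_t.$$
3. Draw $a'_t\sim p_t:=\frac12(\mu_t+\frac1N\mathbf 1)$ and an edge vector $g'_t$ from $a_t'$. Set
$$x_t=c(\mu_t)+\frac{z_t(g_t')}{p_{t,a_t'}}e_{a_t'},\qquad X_t=X_{t-1}+t\,x_t.$$
4. Draw $a_t\sim\mu_t$ and an edge vector $g_t$ from $a_t$. Set $M_t=M_{t-1}+2I+t\,g_tg_t^\top$.
5. Set $u_{t+1}=\arg\min_{u\in\mathcal B}\big\{t(1+2y_t(g_t))\langle g_t,u\rangle+\|u-u_t\|_{M_t}^2\big\}$, where $\|v\|_M^2=v^\top Mv$.

**Return** $\bar\mu=\frac1W\sum_tt\mu_t$, where $W=T(T+1)/2$.

---

**Theorem 3.** There is an absolute constant $C$ with the following property. If $F$ is $\zeta$-bounded at $\mu^*$, then Algorithm 1 uses $2T$ samples and
$$\mathbb E\,{\rm Gap}(\bar\mu)\le4\zeta+\frac{CN}T.$$
Moreover, for each $\delta\in(0,\frac12]$, with probability at least $1-\delta$,
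$${\rm Gap}(\bar\mu)\le4\zeta+\frac{CN\log(1/\delta)}T.$$

We first bound the regret of each player, then bound the total bonus, and finally combine the three bounds.

Sums over $t$ run from $1$ to $T$. We write $\mathbb E_t$ for expectation conditional on the first $t-1$ iterations, and $\ell\ge1$ is a confidence parameter. Since $M_{t-1}\succeq2tI$ and edge vectors have $\|g\|_2^2\le2$, on edge vectors we have
$$|y_t|\le\tfrac12,\qquad0\le\beta_t\le1,\qquad|z_t|\le\tfrac98,\qquad z_t^2\le2y_t^2+\tfrac12\phi_t^2\le3\phi_t.\tag{4}$$

All martingale estimates use the following standard inequality.

**Lemma 1.** If $(\xi_t)$ is adapted and $|\xi_t|\le B$, then with probability at least $1-e^{-\ell}$,
$$\sum_tt(\xi_t-\mathbb E_t\xi_t)\le\frac1B\sum_tt\,\mathbb E_t\xi_t^2+BT\ell.$$

*Proof.* Let $\eta_t=t/(BT)$. Since $e^x\le1+x+x^2$ for $x\le1$, the partial products of $\exp(\eta_t\xi_t-\eta_t\mathbb E_t\xi_t-\eta_t^2\mathbb E_t\xi_t^2)$ form a supermartingale. Apply Markov's inequality, take logarithms, multiply by $BT$, and use $t\le T$. ∎

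### 3.1 Regret on the Simplex

**Lemma 2.** Fix a deterministic $\mu^\circ\in\Delta^{\mathcal A}$. With probability at least $1-e^{-\ell}$,
$$W\big(F(\mu^\circ)-F(\bar\mu)\big)+\sum_tt\,\mathbb E_{\mu^\circ}\big[y_t+\tfrac14\phi_t\big]\le\sum_tt\,\mathbb E_{\mu_t}\big[y_t+\tfrac34\phi_t\big]+W\zeta+500NT\ell.$$

*Proof.* Let $\kappa=100\sqrt N$ and $\Phi_t(X)=\max_\mu\{\langle X,\mu\rangle+2t\kappa\sum_a\sqrt{\mu_a}\}$. The maximizer $\mu_t$ for $\Phi_t(X_{t-1})$ has positive entries. By first-order optimality, the objective at any $\mu\in\Delta^{\mathcal A}$ equals $\Phi_t(X_{t-1})-t\kappa V_t(\mu)$, where
$$V_t(\mu)=\sum_a\frac{(\sqrt{\mu_a}-\sqrt{\mu_{t,a}})^2}{\sqrt{\mu_{t,a}}}$$
is the Bregman divergence. Consequently
$$\Phi_t(X_t)=\Phi_t(X_{t-1})+t\langle x_t,\mu_t\rangle+t\max_\mu\{\langle x_t,\mu-\mu_t\rangle-\kappa V_t(\mu)\}.\tag{5}$$

Fix $a$, and write $s=\sqrt{\mu_{t,a}}$ and $\omega=\sqrt{\mu_a}-s$. The AM–GM inequality gives $p_{t,a}\ge s/\sqrt N$. Hence $|x_{t,a}|s\le1+\frac98\sqrt N\le\kappa/2$. The contribution of coordinate $a$ to the expression maximized in (5) is therefore
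$$x_{t,a}(2s\omega+\omega^2)-\frac{\kappa\omega^2}s\le2x_{t,a}s\omega-\frac{\kappa\omega^2}{2s}\le\frac{2x_{t,a}^2s^3}\kappa.$$
Abbreviate $a'=a'_t$ and $z=z_t(g_t')$. Summing over coordinates bounds the maximum in (5) by
$$\frac4\kappa\sum_a\mu_{t,a}^{3/2}c_a(\mu_t)^2+\frac{4\mu_{t,a'}^{3/2}z^2}{\kappa\,p_{t,a'}^2}\le\zeta+\frac{\mu_{t,a'}z^2}{25\,p_{t,a'}}.$$

We also have $\Phi_t\le\Phi_{t-1}+200N$, $\Phi_0(0)=0$ and $\Phi_T(X_T)\ge\langle X_T,\mu^\circ\rangle$. Telescoping (5) gives
$$\sum_tt\langle c(\mu_t),\mu^\circ-\mu_t\rangle\le200NT+W\zeta+\sum_tt\xi_t,\tag{6}$$
where
$$\xi_t=\frac{\mu_{t,a'}-\mu^\circ_{a'}}{p_{t,a'}}z+\frac{\mu_{t,a'}z^2}{25\,p_{t,a'}}.$$
By concavity, the left side of (6) is at least $W(F(\mu^\circ)-F(\bar\mu))$.

Next, $|\xi_t|\le|z|(2\mu_{t,a'}+\mu^\circ_{a'})/p_{t,a'}\le6N|z|$. Together with (4), this gives
$$\mathbb E_t\xi_t\le\mathbb E_{\mu_t}\big[y_t+\tfrac58\phi_t\big]-\mathbb E_{\mu^\circ}\big[y_t+\tfrac12\phi_t\big],\qquad\mathbb E_t\xi_t^2\le18N\big(2\mathbb E_{\mu_t}\phi_t+\mathbb E_{\mu^\circ}\phi_t\big).$$
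Apply Lemma 1 with $B=288N$ and substitute into (6). ∎

### 3.2 Regret on the Box

We begin with a weighted form of the online Newton bound [HAK07].

**Lemma 3.** Let $f_t(u)=\langle d_t,u\rangle+\langle g_t,u\rangle^2$, where the vectors $d_t$ are arbitrary. Let $w_1=0$, $\nabla_t=\nabla f_t(w_t)$ and
$$w_{t+1}=\arg\min_{u\in\mathcal B}\{t\langle\nabla_t,u\rangle+\|u-w_t\|^2_{M_t}\}.$$
Then for every $u\in\mathcal B$,
$$\sum_tt\big(f_t(w_t)-f_t(u)\big)\le ST+\frac14\sum_tt\beta_t(\nabla_t).$$

*Proof.* Optimality of $w_{t+1}$ and Young's inequality give
$$t\langle\nabla_t,w_t-u\rangle\le\|u-w_t\|^2_{M_t}-\|u-w_{t+1}\|_{M_t}^2+\tfrac{t^2}4\|\nabla_t\|_{M_t^{-1}}^2.$$
Also $f_t(w_t)-f_t(u)=\langle\nabla_t,w_t-u\rangle-\langle g_t,w_t-u\rangle^2$. By the definition of $M_t$,
$$t\big(f_t(w_t)-f_t(u)\big)\le\|u-w_t\|^2_{M_{t-1}}-\|u-w_{t+1}\|_{M_t}^2+2\|u-w_t\|_2^2+\tfrac t4\beta_t(\nabla_t).$$
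Sum over $t$. Since $\|u-w_t\|_2^2\le S/4$, the distance terms total at most $(T+1)S/2\le ST$. ∎

The comparator $u$ will depend on the samples. We therefore need a uniform bound on the empirical Dirichlet form.

**Lemma 4.** With probability at least $1-e^{-\ell}$, every $u\in\mathcal B$ satisfies
$$\sum_tt\langle g_t,u\rangle^2\le32W\,\mathbb E_{\bar\mu}\langle g,u\rangle^2+15ST\ell.$$

*Proof.* For $k\ge1$, the grid $\mathcal B\cap2^{-k}\mathbb Z^{\mathcal S}$ has at most $2^{kS}$ points. For a grid point $w$, let $\chi_{k,w}(g)=\mathbf 1\{|\langle g,w\rangle|\ge2^{1-k}\}$. Apply Lemma 1 with $B=1$ and confidence parameter $\ell+2kS$, and take a union bound. With probability at least $1-e^{-\ell}$, for all $k$ and $w$,
$$\sum_tt\chi_{k,w}(g_t)\le2W\,\mathbb E_{\bar\mu}\chi_{k,w}+T(\ell+2kS).\tag{7}$$

Given $u\in\mathcal B$, round its entries down to obtain a point $w(k)$ of the $k$-th grid. Let $g$ be an edge vector and $y=\langle g,u\rangle$. The number $\langle g,w(k)\rangle$ is a multiple of $2^{-k}$ and differs from $y$ by less than $2^{-k}$. Hence
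$$\mathbf 1\{|y|\ge2^{1-k}\}\le\chi_{k,w(k)}(g)\le\mathbf 1\{|y|>2^{-k}\}.$$
Since $|y|\le\frac12$, summing geometric series gives
$$y^2\le12\sum_{k\ge1}4^{-k}\chi_{k,w(k)}(g)\le16y^2.$$
Now sum (7) at $w=w(k)$ with weights $12\cdot4^{-k}$. The additive terms total $T(4\ell+\frac{32}3S)\le15ST\ell$. ∎

Let $Q=\sum_tt\beta_t(g_t)$ denote the total bonus.

**Lemma 5.** With probability at least $1-4e^{-\ell}$,
$$\sum_tt\,\mathbb E_{\mu_t}\big[y_t+\tfrac34\phi_t\big]\le-WJ(\bar\mu)+6Q+50ST\ell.$$

*Proof.* We apply Lemma 1 three times and Lemma 4 once.

First take $\xi_t=-\beta_t(g_t)$ and $B=2$. Using $\beta_t^2\le\beta_t$ and rearranging,
$$\sum_tt\,\mathbb E_{\mu_t}\beta_t\le2Q+4T\ell.\tag{8}$$

Second, take $\xi_t=-y_t(g_t)-y_t(g_t)^2$ and $B=9$. As $\xi_t^2\le\frac94y_t(g_t)^2$, we get
$$\sum_tt\,\mathbb E_{\mu_t}\big[y_t+\tfrac34y_t^2\big]\le\sum_tt\big(y_t(g_t)+y_t(g_t)^2\big)+9T\ell.$$
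Lemma 3 with $d_t=g_t$ has $w_t=u_t$ and $\beta_t(\nabla_t)\le4\beta_t(g_t)$. So, for all $u\in\mathcal B$,
$$\sum_tt\,\mathbb E_{\mu_t}\big[y_t+\tfrac34y_t^2\big]\le\sum_tt\big(\langle g_t,u\rangle+\langle g_t,u\rangle^2\big)+Q+ST+9T\ell.\tag{9}$$

Third, let $w_t$ be the ghost iterates of Lemma 3 with $d_t=b(\mu_t)-g_t$. The point $w_t$ is determined before iteration $t$. Put $\xi_t=-f_t(w_t)$ and $s_t=\mathbb E_{\mu_t}\langle g,w_t\rangle^2$. Then
$$|\xi_t|\le\tfrac54,\qquad\mathbb E_t\xi_t=-s_t,\qquad\mathbb E_t\xi_t^2\le\tfrac52s_t.$$
Lemma 1 with $B=3$ gives $-\sum_ttf_t(w_t)\le3T\ell$. The ghost gradient is $\nabla_t=b(\mu_t)-(1-2\langle g_t,w_t\rangle)g_t$. By Jensen's inequality,
$$\tfrac14\beta_t(\nabla_t)\le\tfrac12\mathbb E_{\mu_t}\beta_t+2\beta_t(g_t).$$
Lemma 3 and (8) now show that, for all $u\in\mathcal B$,
$$\sum_tt\langle g_t,u\rangle\le W\langle b(\bar\mu),u\rangle+\sum_tt\langle g_t,u\rangle^2+3Q+ST+5T\ell.\tag{10}$$

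Substitute (10) into (9), apply Lemma 4, and add $\frac34$ times (8). For all $u\in\mathcal B$ this yields
$$\sum_tt\,\mathbb E_{\mu_t}\big[y_t+\tfrac34\phi_t\big]\le W\,\mathbb E_{\bar\mu}\big[\langle g,u\rangle+64\langle g,u\rangle^2\big]+6Q+50ST\ell.$$
Minimize over $u$. ∎

### 3.3 Bound on the Total Bonus

Let $m=\mathbb E\bar\mu$, where the expectation is over the entire run. This is a deterministic point of $\Delta^{\mathcal A}$, used only in the analysis. The next lemma charges $Q$ to an arbitrarily small multiple of the bonus that $m$ would earn.

**Lemma 6.** For $\theta\in(0,\frac12]$, with probability at least $1-e^{-\ell}$,
$$Q\le2\theta\sum_tt\,\mathbb E_m\beta_t+2ST\big(\ell+2+\log(1/\theta)\big).$$

*Proof.* Let $\Lambda_t=\log\det M_t$. The matrix determinant lemma and (4) give
$$\Lambda_t-\Lambda_{t-1}\ge\log(1+\beta_t(g_t))\ge\tfrac12\beta_t(g_t).$$
Summation by parts yields
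$$Q\le2\sum_t(\Lambda_T-\Lambda_{t-1}).\tag{11}$$

We compare both terms with the deterministic matrix
$$\bar M=\mathbb EM_T=2(T+1)I+WL(m).$$
Since $\mathbb E\,{\rm tr}(\bar M^{-1}M_T)=S$, the AM–GM and Markov inequalities show that, with probability at least $1-e^{-\ell}$,
$$\Lambda_T-\log\det\bar M\le S\log\frac{{\rm tr}(\bar M^{-1}M_T)}S\le S\ell.\tag{12}$$

For the other term, $M_{t-1}\succeq 2tI$ implies
$${\rm tr}(M_{t-1}^{-1}\bar M)\le\frac{S(T+1)}t+\frac Wt\,\mathbb E_m\beta_t.$$
Let $\theta_t=\theta t^2/W$. Apply $\log x\le\theta_tx-1-\log\theta_t$ to the positive eigenvalues of $M_{t-1}^{-1}\bar M$. Since $\theta_t(T+1)/t=2\theta t/T\le1$, we obtain
$$\log\det\bar M-\Lambda_{t-1}\le\theta t\,\mathbb E_m\beta_t+S\log\frac W{\theta t^2}.\tag{13}$$
Finally, $\sum_t\log(W/t^2)\le2\sum_t\log(T/t)\le2T$. Substitute (12) and (13) into (11). ∎

*Proof of Theorem 3.* Let $\alpha=2^{-10}$ and $\mu^\circ=(1-\alpha)\mu^*+\alpha m$. Because $b(\mu^*)=0$, we have $\mathbb E_{\mu^*}[y_t+\frac14\phi_t]\ge0$. Using $u_t/256\in\mathcal B$ in the definition of $J$ gives $\mathbb E_m[y_t+\frac14y_t^2]\ge-256J(m)$. Hence
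$$\sum_tt\,\mathbb E_{\mu^\circ}\big[y_t+\tfrac14\phi_t\big]\ge-256\alpha WJ(m)+\frac\alpha4\sum_tt\,\mathbb E_m\beta_t.$$

Combine this with Lemmas 2, 5 and 6, taking $\theta=\alpha/48$. The sums $\sum_tt\,\mathbb E_m\beta_t$ cancel, and $\log(1/\theta)\le11$. Dividing by $W\ge T^2/2$, we find that with probability at least $1-6e^{-\ell}$,
$$F(\mu^\circ)-F(\bar\mu)+J(\bar\mu)\le256\alpha J(m)+\zeta+\frac{1500N\ell}T.$$

Concavity gives $F(\mu^\circ)\ge F(\mu^*)-\alpha(F(\mu^*)-F(m))$. Since $J\le2\,{\rm Gap}$ and ${\rm Gap}$ is convex,
$$F(\mu^*)-F(m)+256J(m)\le511\,{\rm Gap}(m)\le511\,\mathbb E\,{\rm Gap}(\bar\mu).$$
Thus, for every $\ell\ge1$, with probability at least $1-6e^{-\ell}$,
$${\rm Gap}(\bar\mu)\le\tfrac12\mathbb E\,{\rm Gap}(\bar\mu)+2\zeta+\frac{1500N\ell}T.\tag{14}$$

The algorithm does not depend on $\ell$, so we may integrate this tail bound. As $1+\int_1^\infty6e^{-\ell}d\ell\le4$, rearranging gives $\mathbb E\,{\rm Gap}(\bar\mu)\le4\zeta+12000N/T$. Substituting this into (14) with $\ell=\log(6/\delta)$ proves the second claim. ∎

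## 4 Mixing AMDPs

We now turn a small gap into a good policy. Section 4.1 bounds the Dirichlet form of bias vectors, Section 4.2 proves Theorem 1, and Section 4.3 makes the policy deterministic.

### 4.1 Bound on Dirichlet Form

**Lemma 7.** Let $\mu\in\Delta^{\mathcal A}$, $\rho\ge0$ and $R>0$. Suppose that $h\in\mathbb R^{\mathcal S}$ has ${\rm sp}(h)\le R$ and
$$\sum_{a\in\mathcal A_i}\mu_a\big(\langle P_a,h\rangle-h_i-\rho\big)\le0\quad\text{for every state }i.$$
Then for every $\tau\in(0,1]$,
$$|\langle b(\mu),h\rangle|\le\tau\rho+\frac{512R}\tau J(\mu).$$

*Proof.* Write $b=b(\mu)$, $J=J(\mu)$ and $\mathcal E(v)=\mathbb E_\mu\langle g,v\rangle^2$. Edge vectors are orthogonal to $\mathbf 1$. If $\eta>0$ and $\eta\,{\rm sp}(v)\le\frac12$, both $\eta v$ and $-\eta v$ can be shifted by constants into $\mathcal B$. The definition of $J$ then gives
$$|\langle b,v\rangle|\le J/\eta+64\eta\,\mathcal E(v).\tag{15}$$

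Shift $h$ into $[-R,0]^{\mathcal S}$ and let $h^2$ be its entrywise square. The identity $(h_j-h_i)^2=h_j^2-h_i^2-2h_i(h_j-h_i)$ and the hypothesis imply
$$\mathcal E(h)\le\langle b,h^2\rangle+2R\rho.$$
Moreover ${\rm sp}(h^2)\le R^2$ and $\mathcal E(h^2)\le4R^2\mathcal E(h)$. So (15) with $v=h^2$ and $\eta=1/(512R^2)$ gives $\langle b,h^2\rangle\le512R^2J+\frac12\mathcal E(h)$. Therefore
$$\mathcal E(h)\le1024R^2J+4R\rho.$$
Apply (15) once more, with $v=h$ and $\eta=\tau/(256R)$. ∎

**Corollary 1.** Let $\pi$ be the policy of $\mu$. Suppose that $d\in\mathbb R_{\ge0}^{\mathcal A}$ has a bias of span at most $R$ under $\pi$. Then for every $\tau\in(0,1]$,
$$|\langle d,\mu^\pi\rangle-\langle d,\mu\rangle|\le\tau\langle d,\mu^\pi\rangle+\frac{512R}\tau J(\mu).$$

*Proof.* Let $h$ be the bias and $\rho=\langle d,\mu^\pi\rangle$. By (2), $P^\pi h-h=\rho\mathbf 1-d^\pi\le\rho\mathbf 1$. Thus Lemma 7 applies, and $\langle b(\mu),h\rangle=\rho-\langle d,\mu\rangle$. ∎

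### 4.2 Rounding to Optimal Policy

**Lemma 8.** Let $H\ge\max\{1,{\rm sp}(v^*)\}$, $\tau\in(0,1]$ and
$$\lambda=\big(1024H/\tau+8192\,t_{\rm mix}\big)^{-1}.$$
Let $\mu^*=\mu^{\pi^*}$ for an optimal policy $\pi^*$. Then $F(\mu)=\lambda\langle r,\mu\rangle$ is $\lambda\tau$-bounded at $\mu^*$. Moreover, the policy $\pi$ of any $\mu\in\Delta^{\mathcal A}$ satisfies
$$\bar v^*-\bar v^\pi\le2\,{\rm Gap}(\mu)/\lambda.$$

*Proof.* Condition 1 of Definition 1 holds because $\lambda\le\tau\le1$.

Define the slacks $\psi_a=\bar v^*+v^*_{i(a)}-r_a-\langle P_a,v^*\rangle$, which are nonnegative by (3). For every $\mu$,
$$\langle\psi,\mu\rangle=\bar v^*-\langle r,\mu\rangle-\langle b(\mu),v^*\rangle.$$
Equation (3) also gives $\langle P_a,v^*\rangle-v^*_{i(a)}\le1$ for all $a$. Lemma 7 with $h=v^*$ and $\rho=1$ therefore yields
$$0\le\langle\psi,\mu\rangle\le\bar v^*-\langle r,\mu\rangle+\tau+\frac{512H}\tau J(\mu).\tag{16}$$
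Multiplying by $\lambda$ proves condition 2.

Now let $h^\pi$ be a bias of $r$ under $\pi$. We have $\langle\psi,\mu^\pi\rangle=\bar v^*-\bar v^\pi$. Substitution into (2) shows that $v^*-h^\pi$ is a bias of $\psi$ under $\pi$, and its span is at most $4t_{\rm mix}$. Corollary 1, with $\frac12$ in place of $\tau$, gives
$$\bar v^*-\bar v^\pi\le2\langle\psi,\mu\rangle+8192\,t_{\rm mix}J(\mu).$$
By (16), the right side is at most $2(\bar v^*-\langle r,\mu\rangle+\tau)+J(\mu)/\lambda\le2\,{\rm Gap}(\mu)/\lambda$. ∎

*Proof of Theorem 1.* Run Algorithm 1 on the objective of Lemma 8 with $\tau=\epsilon/16$, and return the policy $\pi$ of $\bar\mu$. By Theorem 3, with probability at least $1-\delta$,
$$\bar v^*-\bar v^\pi\le\frac\epsilon2+\frac{2CN\log(1/\delta)}{\lambda T}.$$
It therefore suffices to take
$$T=\Big\lceil\frac{4CN\log(1/\delta)}{\lambda\epsilon}\Big\rceil=O\Big(N\Big(\frac H{\epsilon^2}+\frac{t_{\rm mix}}\epsilon\Big)\log\frac1\delta\Big).$$
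The expectation bound of Theorem 3 gives the expected guarantee without the factor $\log(1/\delta)$. Choosing $H=2t_{\rm mix}$ gives the bounds in terms of $t_{\rm mix}$ alone. ∎

### 4.3 Rounding to Deterministic Policy

It is classical that the value of a randomized policy is a mixture of values of deterministic policies; see, for example, [FR12]. We show how to sample from such a mixture without knowing the transitions.

We use Wilson's algorithm [Wil96]. It takes a finite Markov chain and a root reachable from every state. Starting from the tree consisting of the root, it repeatedly runs the chain from a state outside the tree until the tree is hit, erases loops, and adds the resulting path. Wilson's theorem states that each spanning tree directed toward the root is returned with probability proportional to the product of its transition probabilities. Parallel edges are allowed.

**Lemma 9.** Fix any MDP, a policy $\pi$ and $\gamma\in(0,1)$. Write $V^\pi=(I-\gamma P^\pi)^{-1}r^\pi$. Using at most $S/(1-\gamma)$ samples in expectation, one can draw a deterministic policy $\sigma$ with $\mathbb EV^\sigma=V^\pi$.

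*Proof.* Add a root to $\mathcal S$ and define a chain as follows. From state $i$, draw $a\in\mathcal A_i$ according to $\pi$. Move to the root with probability $1-\gamma$, and otherwise to $j\sim P_a$. Label the edge with $a$.

Run Wilson's algorithm and let $\sigma(i)$ be the label of the tree edge leaving $i$. There are at most $S$ walks, each of expected length at most $1/(1-\gamma)$. By Wilson's theorem and the directed matrix-tree theorem,
$$\Pr[\sigma]=\frac{\det(I-\gamma P^\sigma)}{\det(I-\gamma P^\pi)}\prod_i\pi_{\sigma(i)}.$$

Let $B_k^\sigma$ be $I-\gamma P^\sigma$ with column $k$ replaced by $r^\sigma$, and define $B_k^\pi$ likewise. Row $i$ of $B_k^\sigma$ depends only on $\sigma(i)$, and its $\pi$-average is row $i$ of $B_k^\pi$. Cramer's rule and multilinearity of the determinant give
$$\mathbb EV_k^\sigma=\frac{\sum_\sigma\det(B_k^\sigma)\prod_i\pi_{\sigma(i)}}{\det(I-\gamma P^\pi)}=\frac{\det B_k^\pi}{\det(I-\gamma P^\pi)}=V_k^\pi.\qquad∎$$

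**Corollary 2.** In a mixing AMDP, an expected $\epsilon$-optimal deterministic policy can be found from $O(Nt_{\rm mix}\epsilon^{-2})$ samples in expectation.

*Proof.* By (1), every policy satisfies $\|(1-\gamma)V^\pi-\bar v^\pi\mathbf 1\|_\infty\le2t_{\rm mix}(1-\gamma)$. Apply Lemma 9 with $1-\gamma=\epsilon/(8t_{\rm mix})$ to an expected $\epsilon/2$-optimal policy from Theorem 1. This loses at most $\epsilon/2$ in expected value and uses at most $8St_{\rm mix}/\epsilon$ further samples in expectation. ∎

## 5 Constrained MDP

We now consider the constrained problem of [JS20]. We are given a mixing AMDP and known vectors $d_1,\dots,d_K\in[0,D]^{\mathcal A}$. We assume that some $\mu^*\in\Delta^{\mathcal A}$ satisfies $b(\mu^*)=0$ and $\langle d_k,\mu^*\rangle\ge1$ for all $k$.

**Theorem 4.** For $\epsilon\in(0,1)$ and $\delta\in(0,\frac12]$, Algorithm 1 uses $O(Nt_{\rm mix}D\epsilon^{-2}\log(1/\delta))$ samples and yields, with probability at least $1-\delta$, a policy $\pi$ with
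$$\min_k\langle d_k,\mu^\pi\rangle\ge1-\epsilon.$$
With $O(Nt_{\rm mix}D\epsilon^{-2})$ samples, this inequality holds in expectation.

*Proof.* Let $\tau=\epsilon/10$, $\lambda=\tau/(1024Dt_{\rm mix})$ and
$$F(\mu)=\lambda\min\{1,\min_k\langle d_k,\mu\rangle\}.$$
If $\min_k\langle d_k,\mu\rangle<1$, take $c(\mu)=\lambda d_k$ for a minimizing $k$. Otherwise take $c(\mu)=0$. Then $\|c(\mu)\|_\infty\le1$ and $\sum_a\mu_ac_a(\mu)^2\le\lambda^2D\le\lambda\tau$. Since $F\le\lambda=F(\mu^*)$, the objective is $\lambda\tau$-bounded at $\mu^*$.

Let $\pi$ be the policy of $\bar\mu$. Corollary 1 with $R=2Dt_{\rm mix}$ shows that, for all $k$ simultaneously,
$$(1+\tau)\langle d_k,\mu^\pi\rangle\ge\langle d_k,\bar\mu\rangle-J(\bar\mu)/\lambda\ge1-{\rm Gap}(\bar\mu)/\lambda.$$
Hence $\min_k\langle d_k,\mu^\pi\rangle\ge1-\tau-{\rm Gap}(\bar\mu)/\lambda$. By Theorem 3, with probability at least $1-\delta$, the right side is at least $1-5\tau-CN\log(1/\delta)/(\lambda T)$. Take $T=\lceil2CN\log(1/\delta)/(\lambda\epsilon)\rceil$. The expectation bound follows in the same way. ∎

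## 6 Conclusion

We have determined, up to constants, the sample complexity of mixing AMDPs and of DMDPs with a given initial distribution. Primal-dual SMD attains both rates, and adaptive sampling is necessary to attain them. Three questions remain.

*Running time.* Can the same sample bound be achieved with $\widetilde O(N)$ memory and $\widetilde O(1)$ time per sample? The matrices $M_t$ are graph Laplacians plus a multiple of the identity, which may help.

*More general MDPs.* What is the exact adaptive complexity of weakly communicating AMDPs? Theorem 3 does not use mixing, but our rounding does.

*Prior knowledge.* Can the optimal rate be reached without a known bound on $t_{\rm mix}$?

## Appendix A: DMDPs

We use the standard interpretation of discounting as restarting.

*Proof of Theorem 2.* Consider the AMDP with rewards $r$ and transitions $P'_a=\gamma P_a+(1-\gamma)q$. A sample from $P_a'$ requires at most one sample from $P_a$.

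Under any policy, one step contracts the $\ell_1$ distance between distributions by a factor $\gamma$. So Assumption A holds with $t_{\rm mix}=\lceil2/(1-\gamma)\rceil$, since $2\gamma^{t_{\rm mix}}\le2e^{-2}<\frac12$.

The stationary distribution of $\pi$ is $(1-\gamma)q^\top(I-\gamma P^\pi)^{-1}$. Its average reward is therefore exactly $1-\gamma$ times its discounted value. Apply Theorem 1 with accuracy $(1-\gamma)\epsilon$. ∎

Lemma 9 makes the expected $\epsilon$-optimal policy deterministic with no loss in expected value. Its expected cost is $S/(1-\gamma)\le N(1-\gamma)^{-3}\epsilon^{-2}$ samples.

## Appendix B: Lower Bounds

The following bounds are variants of known ones [MT04, FYY19, WWY22, ZC26a]. We include a proof so that they apply to exactly our setting, with randomized policies allowed as outputs.

**Proposition 1.** Let $N\ge9$, $t_{\rm mix}\ge2$, $\epsilon\le\frac1{40}$ and $\delta\le\frac18$. Suppose an algorithm returns an $\epsilon$-optimal policy with probability at least $1-\delta$ on every mixing AMDP with these parameters. Then:

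1. On some instance it uses $\Omega(Nt_{\rm mix}\epsilon^{-2}\log(1/\delta))$ samples in expectation.
2. If its sample counts are fixed in advance, it uses $\Omega(Nt_{\rm mix}\epsilon^{-2}\log(N/\delta))$ samples.

The same holds for DMDPs with $\gamma\ge\frac12$ and $\epsilon\le\frac1{40(1-\gamma)}$, with $(1-\gamma)^{-3}$ in place of $t_{\rm mix}$.

*Proof.* The instances have two states and are indexed by $x\in[\frac12,1]^{N-1}$. State $1$ has $N-1$ actions, each with reward $1$. Action $a$ moves to state $0$ with probability $px_a$ and otherwise stays. State $0$ has one action, with reward $0$. For a policy $\pi$, write $\bar x=\sum_{a\in\mathcal A_1}\pi_ax_a$.

- For AMDPs, let $p=1/t_{\rm mix}$ and $\kappa=10\epsilon$, and let state $0$ move to state $1$ with probability $p$. The second eigenvalue of $P^\pi$ lies in $[0,1-\frac32p]$. Since $2e^{-3/2}<\frac12$, Assumption A holds. The value is $\bar v^\pi=1/(1+\bar x)$.
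- For DMDPs, let $p=1-\gamma$ and $\kappa=10(1-\gamma)\epsilon$. Start at state $1$ and make state $0$ absorbing. Then $(1-\gamma)\bar v^\pi=1/(1+\gamma\bar x)$.

In both cases $p\le\frac12$ and $\kappa\le\frac14$, and the stated function of $\bar x$ has derivative at most $-\frac29$. So if one coordinate $x_a$ is smaller than all others by at least $\kappa$, every $\epsilon$-optimal policy has $\pi_a>\frac12$. Bounding KL divergence by $\chi^2$ divergence also gives
$${\rm KL}\big({\rm Ber}(px_a)\,\|\,{\rm Ber}(px'_a)\big)\le4p(x_a-x_a')^2.$$

For part 1, compare $x=\mathbf 1-\kappa e_1$ with $x'=x-2\kappa e_a$, where $a\ne1$. The event $\pi_1>\frac12$ has probability at least $1-\delta$ under $x$ and at most $\delta$ under $x'$. Let $n_a$ count the samples of action $a$. The chain rule and the Bretagnolle–Huber inequality give
$$16p\kappa^2\,\mathbb E_xn_a\ge\log\frac1{4\delta}.$$
Summing over $a\ne1$ proves part 1.

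For part 2, let $n$ be the total number of samples. At least $k=\lceil(N-1)/2\rceil\ge4$ actions of state $1$ receive at most $2n/(N-1)$ samples each. Choose $k$ such actions. For each of them, the law of the samples under $\mathbf 1-\kappa e_a$ has KL divergence at most $8p\kappa^2n/(N-1)$ from their law under $\mathbf 1$. The output identifies $a$ with probability at least $\frac78$, so Fano's inequality gives
$$\frac{8p\kappa^2n}{N-1}\ge\frac78\log k-\log2\ge\frac38\log k.$$
Together with part 1, this proves part 2. ∎

By Markov's inequality, an expected $\epsilon/8$-optimal policy is $\epsilon$-optimal with probability at least $\frac78$. So the bounds $O(Nt_{\rm mix}\epsilon^{-2})$ and $O(N(1-\gamma)^{-3}\epsilon^{-2})$ for expected optimality are also tight.
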